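# Exact Embedding of $(2-o(1))k^2$ Subspaces into $\mathrm{Gr}(k,2k)$: Preserving Products of Principal Sines up to a Common Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive sensing relies on embeddings that lower the ambient dimension and preserve geometry. Shi, Zhang, Li and Wang showed that a Gaussian matrix with $O\big(k\varepsilon^{-2}(\log L+k^2\log(2k/\varepsilon))\big)$ rows preserves the products of principal sines between $L$ pairwise disjoint $k$-dimensional subspaces, up to a common scale and a factor $e^{\pm\varepsilon}$. We study how far this can be improved when the embedding may depend on the subspaces.

For fixed $\mu<1/\sqrt2$ and $L\le 2k^2-C_\mu k^{3/2}\log k$, we prove that the pairwise products of principal sines of $L$ points of $\mathrm{Gr}(k,2k)$ can be prescribed arbitrarily in $[0,\mu^k]$. Every family of that size therefore embeds into dimension $2k$ with scale $\mu^k$ and no error. The embedding is given by a measurement matrix if the subspaces are linearly independent. In general it must be nonlinear, because exact linear embeddings can require $2k-2+(L-1)/2$ measurements.

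The dimension $2k$ is minimal, exact embedding can fail for $L\ge2k^2+2$, and the constant $1/\sqrt2$ is optimal as $L\to\infty$. If the dimension of the image subspaces may also be chosen, the optimal ambient dimension for exact embedding is $(1+o(1))\sqrt{2L}$, uniformly in $k$.

**Index Terms:** stable embedding, Grassmann manifold, principal angle, volume, lower bound

## I. Introduction

In compressive sensing, a signal $x\in\mathbb R^N$ is observed through $y=\Phi x$, where $\Phi$ has $M<N$ rows. Recovery guarantees usually require $\Phi$ to nearly preserve distances between sparse vectors [2], or between vectors in a union of subspaces [3].

Shi, Zhang, Li and Wang [1] treated the subspaces themselves as the signals. They measured the separation of two $k$-dimensional subspaces by the product of the sines of their principal angles,

$$\sigma(\mathcal X,\mathcal Y)=\prod_{l=1}^k\sin\theta_l(\mathcal X,\mathcal Y).$$

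Their Theorem 2 concerns $L$ pairwise disjoint subspaces and small $\varepsilon$. It states that a Gaussian matrix multiplies all these products by a common scale, up to a factor $e^{\pm\varepsilon}$, once $M$ is of order

$$k\varepsilon^{-2}\big(\log L+k^2\log(2k/\varepsilon)\big).\tag{1}$$

The implied constant depends on a lower bound for the volumes involved. Applying their concentration inequality directly to the subspaces and their pairwise sums reduces (1) to $k\varepsilon^{-2}\log L$.

Random projections are also known to preserve volumes of simplices [4], chordal distances between subspaces [5], [6], and individual principal angles [7]. In all these results, $M$ grows without bound as the error tends to zero. For Euclidean distances between vectors, and errors that are not too small, arbitrary maps gain only a constant factor over random matrices in the worst case [8], [9]. The optimal dimension for that problem is now known in the full range of parameters [10]. We show that for the product of principal sines, arbitrary maps can gain much more.

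Two other lines of work are close to ours. Equidistant configurations in Grassmann manifolds are studied in [11], [12], mainly for the chordal distance. In [12], the existence of many of them is proved by an effective implicit function theorem. Pudlák and Rödl [13] asked which patterns of intersections can be realized by subspaces of a space of given dimension (see also [14]). This amounts to prescribing where $\sigma$ vanishes. Here we prescribe its real values, with sharp leading constants for the number of subspaces and for the range of the values.

The paper makes three contributions.

First, we show that $\sigma$ takes arbitrary values in $[0,\mu^k]$ on $(2-o(1))k^2$ points of $\mathrm{Gr}(k,2k)$, for each fixed $\mu<1/\sqrt2$. For families of this size, an embedding adapted to the family replaces (1) by $M=2k$, with $\varepsilon=0$.

Second, we prove matching lower bounds for exact embedding, and we show that linear maps cannot achieve the same for all families.

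Third, we address the status of $\sigma$ as a distance, which [1] adopts without checking the triangle inequality. The least number of $k$-dimensional subspaces on which $\sigma$ obeys any scale-invariant constraint beyond symmetry and nonnegativity is $(2+o(1))k^2$.

We write $[n]=\{1,\dots,n\}$, $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $e_\alpha$ for a standard basis vector. Logarithms are natural.

Section II recalls the background, Section III states and discusses the results, and Section IV proves them. Two lemmas are proved in the appendices.

## II. Preliminary Background

### A. Grassmann Manifold and Volumes

The Grassmann manifold $\mathrm{Gr}(k,N)$ consists of the $k$-dimensional subspaces of $\mathbb R^N$ and has dimension $k(N-k)$. Two subspaces are *disjoint* if they meet only in $0$. A family of subspaces is *independent* if its sum is direct.

The volume of a matrix is $\operatorname{vol}X=\sqrt{\det X^TX}$. If $X$ and $Y$ are bases of $\mathcal X$ and $\mathcal Y$, then by [19]

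$$\sigma(\mathcal X,\mathcal Y)=\frac{\operatorname{vol}[X,Y]}{\operatorname{vol}X\,\operatorname{vol}Y}.\tag{2}$$

In particular, $\sigma^2$ is a smooth function of the two subspaces, and it is positive exactly when they are disjoint.

### B. Subspaces as Graphs of Matrices

For $A\in\mathbb R^{r\times r}$, let $\Gamma(A)=\{(x,Ax):x\in\mathbb R^r\}\in\mathrm{Gr}(r,2r)$. Put

$$\nu(A)=\sqrt{\det(I+A^TA)},\qquad s(A,B)=\frac{\det(A-B)}{\nu(A)\nu(B)}.$$

By (2), $\sigma(\Gamma(A),\Gamma(B))=|s(A,B)|$. For block diagonal matrices,

$$s(A\oplus A',B\oplus B')=s(A,B)\,s(A',B').\tag{3}$$

### C. The Poincaré–Miranda Theorem

We use the following classical result [20]. Let $F:[-1,1]^n\to\mathbb R^n$ be continuous. Suppose each coordinate $F_l$ is nonnegative on one of the two faces $z_l=\pm1$ and nonpositive on the other. Then $F$ has a zero.

## III. Main Results

### A. Formulating Embeddings of a Finite Family

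**Definition 1.** Let $\mathcal X_1,\dots,\mathcal X_L\in\mathrm{Gr}(k,N)$. Subspaces $\mathcal Y_1,\dots,\mathcal Y_L\in\mathrm{Gr}(k',M)$ form an *embedding* of this family, with *scale* $\lambda>0$ and *error* $\varepsilon\ge0$, if

$$e^{-\varepsilon}\lambda\,\sigma(\mathcal X_i,\mathcal X_j)\le\sigma(\mathcal Y_i,\mathcal Y_j)\le e^{\varepsilon}\lambda\,\sigma(\mathcal X_i,\mathcal X_j)\qquad(i<j).$$

The embedding is *exact* if $\varepsilon=0$. It is *linear* if $k'=k$ and $\mathcal Y_i=\Phi\mathcal X_i$ for one matrix $\Phi$.

Theorem 2 of [1] provides a linear embedding in this sense. The center of concentration in that theorem is $\log\lambda$.

### B. Exact Embedding into Dimension $2k$

**Theorem 1.** *For every $0<\mu<1/\sqrt2$ there is a constant $C_\mu$ with the following property. Suppose that $k\ge2$ and*

$$2\le L\le 2k^2-C_\mu k^{3/2}\log k.\tag{4}$$

*Then for any numbers $w_{ij}\in[0,\mu^k]$, $1\le i<j\le L$, there are $\mathcal Y_1,\dots,\mathcal Y_L\in\mathrm{Gr}(k,2k)$ with*

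$$\sigma(\mathcal Y_i,\mathcal Y_j)=w_{ij}\qquad\text{for all }i<j.$$

**Corollary 1.** *Under the assumptions of Theorem 1, every family of $L$ points of $\mathrm{Gr}(k,N)$ has an exact embedding into $\mathrm{Gr}(k,2k)$ with scale $\mu^k$. If the family is independent, the embedding is given by a matrix $\Phi\in\mathbb R^{2k\times N}$ that is an isometry on each member of the family.*

We add three comments.

1) Two disjoint $k$-dimensional subspaces do not fit into fewer than $2k$ dimensions. Thus $M=2k$ is the smallest possible value, whatever error is allowed.

2) Independent families include the blocks of a block-sparse model, and generic families with $N\ge kL$. For them, one measurement matrix with $2k$ rows satisfies the volume conclusion and the angle conclusion of [1] with no error, though with different centers. It preserves all volumes inside each $\mathcal X_i$, and it multiplies all $2k$-dimensional volumes in each $\mathcal X_i\oplus\mathcal X_j$ by $\mu^k$.

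3) Unlike a Gaussian matrix, the embedding depends on the family. It need not preserve individual principal angles, or distances between vectors from different subspaces. Our proof shows existence and does not give an efficient algorithm.

### C. Lower Bounds for Exact Embedding

**Theorem 2.** *Let $k\ge1$ and $L\ge3$.*

*(a) There is an independent family of $L$ subspaces of dimension $k$ all of whose exact embeddings into any $\mathrm{Gr}(k',M)$ satisfy $2k'(M-k')\ge L-1$.*

*(b) Every exact embedding of $L$ mutually orthogonal $k$-dimensional subspaces into $\mathrm{Gr}(k,2k)$ has scale at most $\big(\frac{L}{2L-2}\big)^{k/2}$.*

*(c) There is a family of $L$ pairwise disjoint subspaces of dimension $k$ all of whose exact linear embeddings satisfy $M\ge2k-2+(L-1)/2$.*

Each part shows that one feature of Corollary 1 cannot be improved.

1) By (a), exact embedding into $\mathrm{Gr}(k,2k)$ can fail as soon as $L\ge2k^2+2$. The largest $L$ for which it is always possible is therefore $2k^2+O(k^{3/2}\log k)$.

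2) By (b), the constant $1/\sqrt2$ cannot be increased in Theorem 1 or Corollary 1. For comparison, the Gaussian center in [1] equals $-k\log2+O(\log k)$ at $M=2k$. The optimal value of $\log\lambda$ is asymptotically half of this.

3) By (c), independence cannot be dropped from the linear statement. For $L$ close to $2k^2$, exact linear embeddings can need $(1-o(1))k^2$ dimensions, while nonlinear ones need only $2k$.

### D. Constraints on the Generalized Distance Measure

By Theorem 1, every nonnegative array on $(2-o(1))k^2$ points is proportional to an array of values of $\sigma$. Slightly above $2k^2$ points this fails, even with an arbitrary ambient dimension and an arbitrarily large fixed error.

**Theorem 3.** *Let $k\ge1$, $L\ge2k^2+4$ and $\varepsilon\ge0$. There are numbers $w_{ij}>0$ such that no $N$, $\lambda>0$ and $\mathcal Y_1,\dots,\mathcal Y_L\in\mathrm{Gr}(k,N)$ satisfy*

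$$e^{-\varepsilon}\lambda w_{ij}\le\sigma(\mathcal Y_i,\mathcal Y_j)\le e^{\varepsilon}\lambda w_{ij}\qquad\text{for all }i<j.$$

Let $M^*(k,L,\varepsilon)$ be the least $M$ such that every family of $L$ pairwise disjoint $k$-dimensional subspaces embeds with error $\varepsilon$ into $\mathrm{Gr}(k',M)$ for some $k'$.

**Corollary 2.** *Let $L\ge6$. With an absolute implied constant,*

$$M^*(k,L,\varepsilon)=\sqrt{2L}+O(L^{1/4}\log L)$$

*in each of the following two cases:*

- *$\varepsilon=0$ and $k$ is arbitrary;*
- *$\varepsilon\ge0$ is arbitrary and (4) holds with $\mu=1/2$.*

## IV. Proof of the Main Theorems

### A. Proof of Theorem 1

Each subspace will be the graph of a matrix that contains a table of almost $k^2$ free entries, together with an address in that table. For most pairs $i,j$, the subspaces meet when the tables are zero, apart from a tiny offset. To first order, $\det(A_i-A_j)$ then reads the table of $i$ at the address of $j$, and the table of $j$ at the address of $i$. Two subspaces can share each table position, which gives the constant $2$. The remaining pairs are handled by small additional blocks.

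Several ingredients have earlier sources. Solving determinantal equations near a point where they all vanish is the idea behind real pole placement by output feedback [15], [16]. Reading a square table by a bilinear form is familiar from conditional disclosure of secrets [17]. Direct sums are used to combine intersection patterns in [14, Lemma 3.1]. The matrices $Q(x)$ below are classical orthogonal designs, as used in space-time coding [18].

Fix $\mu_1\in(\mu,1/\sqrt2)$. In this subsection and in Appendix B, $k$ is large in terms of $\mu$, and $C$ denotes constants that depend only on $\mu$. Smaller $k\ge2$ are excluded by increasing $C_\mu$ in (4).

#### Step 1. Controlling a Set of Pairs

**Definition 2.** Let $V$ be a finite ordered set and let $E$ be a set of pairs $i<j$ in $V$. A *controller* for $E$, of *size* $r$ and *range* $\lambda>0$, is a family of continuous maps $A_i:[-1,1]^E\to\mathbb R^{r\times r}$, $i\in V$, such that the functions $s_{ij}(z)=s(A_i(z),A_j(z))$ satisfy the following conditions.

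- If $ij\notin E$, then $|s_{ij}|\ge\lambda$ everywhere.
- If $ij\in E$, then $s_{ij}\ge\lambda$ on one of the faces $z_{ij}=\pm1$, and $s_{ij}\le-\lambda$ on the other.

Freezing variables at $1$ gives a controller, with the same size and range, for any subset of $E$. In the same way we may pass to a subset of $V$. The order of $V$ is immaterial, since it affects only the signs of the $s_{ij}$.

**Lemma 1.** *Suppose that $E_0,\dots,E_n$ cover all pairs in $[L]$, and that $E_h$ has a controller of size $r_h$ and range $\lambda_h$. Put $r=\sum r_h$ and $\Lambda=\prod\lambda_h$. Then every array with entries in $[0,\Lambda]$ is the array of values of $\sigma$ on some $L$ points of $\mathrm{Gr}(r,2r)$.*

*Proof.* Pass to subsets so that the $E_h$ partition the pairs. Let $A_i(z)$ be the direct sum of the matrices of all the controllers. Here $z$ has one coordinate for each pair.

By (3), $S_{ij}(z)=s(A_i(z),A_j(z))$ is a product with one factor for each $h$. If $ij\notin E_h$, the $h$th factor has modulus at least $\lambda_h$, so it has constant sign on the cube. Hence $S_{ij}\ge\Lambda$ on one of the faces $z_{ij}=\pm1$, and $S_{ij}\le-\Lambda$ on the other.

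Given $w_{ij}\in[0,\Lambda]$, apply the Poincaré–Miranda theorem to the functions $S_{ij}-w_{ij}$. At a common zero $z$, take $\mathcal Y_i=\Gamma(A_i(z))$. ∎

#### Step 2. A Controller for Almost All Pairs

Let $x,y$ be independent and uniform in the unit ball of $\mathbb R^p$. As $p\to\infty$, we have $|x-y|\to\sqrt2$ in probability. Also $\mathbb P(|x-y|\le t)\le t^p$, which gives $\mathbb E|x-y|^{-2}\le2$ for $p\ge4$. Therefore $\mathbb E|x-y|^{-1}\to1/\sqrt2$, and we can fix $p$ with

$$\mathbb E|x-y|^{-1}\le\frac1{2\mu_1}.\tag{5}$$

Define matrices recursively by

$$Q_1(t)=t,\qquad Q_{l+1}(x,t)=\begin{pmatrix}Q_l(x)&-tI\\ tI&Q_l(x)^T\end{pmatrix}.$$

Put $Q=Q_p$ and $q=2^{p-1}$. Then $Q:\mathbb R^p\to\mathbb R^{q\times q}$ is linear with integer coefficients, and induction gives

$$Q(x)^TQ(x)=|x|^2I,\qquad Q(te_1)=tI.\tag{6}$$

For $m\ge2$, divide $[mq]$ into $m$ consecutive blocks of length $q$. A *slot* is a triple $(\alpha,\beta,\tau)$, where $\alpha,\beta\in[mq]$ lie in different blocks and $\tau\in\{1,2\}$. Its *address* is the ordered pair $(a,b)\in[m]^2$ of the blocks containing $\alpha$ and $\beta$. The set $\Sigma_m$ of slots has $2q^2m(m-1)$ elements. Addresses $(a,b)$ and $(a',b')$ are *disjoint* if $\{a,b\}\cap\{a',b'\}=\emptyset$.

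**Lemma 2.** *Let $2\le m\le k$ and $V=[k]\times\Sigma_m$. Call the first coordinate of an element of $V$ its class. Let $E$ consist of the pairs with the same class and disjoint addresses. Then $E$ has a controller of size $mq+1$ and range $k^{-C}\mu_1^{mq}$.*

The proof is in Appendix B. It uses the following standard estimate, proved in Appendix A.

**Lemma 3.** *For every $d\ge1$ there are $c_d,C_d>0$ with the following property. If $P$ is a nonzero integer polynomial of degree at most $d$ in $n\le d$ variables, and $0<t<1$, then the set $\{x\in[-1,1]^n:|P(x)|\le t\}$ has measure at most $C_dt^{c_d}$.*

#### Step 3. Covering the Remaining Pairs

Put

$$m'=\lceil\sqrt{2k}\,\rceil+1,\qquad n=\lceil48\log k\rceil,\qquad m=\left\lfloor\frac{k-1-n(m'q+1)}q\right\rfloor.$$

Then $mq\ge k-C\sqrt k\log k$, so $|\Sigma_m|\ge2k^2-Ck^{3/2}\log k$. Choose $C_\mu$ so that (4) implies $L\le|\Sigma_m|$.

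Assign distinct slots of $\Sigma_m$ to the indices $i\in[L]$, and let $(a_i,b_i)$ be their addresses. Lemma 2, restricted to one class, gives a controller of size $mq+1$ for the set $E_0$ of pairs with disjoint addresses.

To cover the other pairs, perform $n$ independent rounds. In each round, every index $i$ independently picks a class uniformly from $\{a_i,b_i\}$. A class has at most $4q^2m\le4qk\le|\Sigma_{m'}|$ members. Give them new slots by a uniformly random injection into $\Sigma_{m'}$. Let $E_h$ be the set of pairs that receive the same class and disjoint new addresses in round $h$. By Lemma 2, it has a controller of size $m'q+1$.

A pair outside $E_0$ shares a block, so it receives the same class with probability at least $1/4$. Given this, its new addresses are disjoint with probability at least

$$\frac{(m'-2)(m'-3)}{m'(m'-1)}\ge\frac12.$$

The pair is therefore missed in every round with probability at most $(7/8)^n\le k^{-6}$. There are at most $2k^4$ pairs, so for some outcome $E_0,\dots,E_n$ cover all of them.

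The sizes of these controllers sum to at most $k$, and fall short of $k$ by less than $q$. Make up the difference with copies of the constant $1\times1$ controller $A_i=i/L$ for the empty set of pairs. Each copy has range $1/(2L)$.

The total size is now $k$. The product of the ranges is at least $k^{-C\log k}\mu_1^k$, which exceeds $\mu^k$ for large $k$. Lemma 1 completes the proof. ∎

### B. Proof of Corollary 1

Apply Theorem 1 with $w_{ij}=\mu^k\sigma(\mathcal X_i,\mathcal X_j)$. Choose a linear isometry from each $\mathcal X_i$ onto $\mathcal Y_i$. If the family is independent, these isometries define a linear map on $\bigoplus_i\mathcal X_i$. Extend it by zero on the orthogonal complement. ∎

### C. Proof of Theorem 2

Every symmetric $L\times L$ matrix $G$ with unit diagonal and sufficiently small off-diagonal entries is the Gram matrix of linearly independent unit vectors $x_1,\dots,x_L\in\mathbb R^L$. The resulting arrays $(1-G_{ij}^2)_{i<j}$ contain a nonempty open subset of $\mathbb R^{\binom L2}$. On the other hand, the image of a smooth map from a manifold of dimension less than $\binom L2$ has measure zero. We can therefore choose $G$ so that its array avoids any given countable collection of such images.

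*(a)* Take mutually orthogonal $(k-1)$-dimensional subspaces $\mathcal W_i$, all orthogonal to $\mathbb R^L$. The family $\mathcal X_i=\mathcal W_i\oplus\operatorname{span}(x_i)$ is independent, and $\sigma(\mathcal X_i,\mathcal X_j)^2=1-G_{ij}^2$.

An exact embedding into $\mathrm{Gr}(k',M)$ puts this array in the image of the smooth map

$$(\lambda,\mathcal Y_1,\dots,\mathcal Y_L)\mapsto\big(\lambda^{-2}\sigma(\mathcal Y_i,\mathcal Y_j)^2\big)_{i<j}.$$

Its domain has dimension $1+Lk'(M-k')$. For a suitable $G$, every exact embedding therefore satisfies $1+Lk'(M-k')\ge\binom L2$. Thus the integer $2k'(M-k')$ is at least $L-1-2/L$, and hence at least $L-1$.

*(b)* This follows from the simplex bound of [11], whose proof we recall. Let $P_i$ be the orthogonal projection onto $\mathcal Y_i\subset\mathbb R^{2k}$. By Cauchy–Schwarz, $\operatorname{tr}\big((\sum_iP_i)^2\big)\ge kL^2/2$. Hence

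$$\sum_{i\ne j}\sum_{l=1}^k\sin^2\theta_l(\mathcal Y_i,\mathcal Y_j)=\sum_{i,j}\big(k-\operatorname{tr}P_iP_j\big)\le\frac{kL^2}2.$$

For some pair, the mean of the $k$ squared sines is at most $L/(2L-2)$. By the arithmetic–geometric mean inequality, this pair has $\lambda=\sigma(\mathcal Y_i,\mathcal Y_j)\le(L/(2L-2))^{k/2}$.

*(c)* Let $\mathcal W=\mathbb R^{2k-2}$ be orthogonal to $\mathbb R^L$. Put $\mathcal W_i=\Gamma(iI_{k-1})\subset\mathcal W$ and $\mathcal X_i=\mathcal W_i\oplus\operatorname{span}(x_i)$. Then $\mathcal W_i\oplus\mathcal W_j=\mathcal W$ for $i\ne j$, and

$$\sigma(\mathcal X_i,\mathcal X_j)=c_{ij}\sqrt{1-G_{ij}^2},\qquad c_{ij}=\sigma(\mathcal W_i,\mathcal W_j)>0.$$

For $k=1$, empty products and volumes are read as $1$.

Let $\Phi$ give an exact linear embedding with scale $\lambda$. It is injective on each $\mathcal X_i+\mathcal X_j$, so it multiplies full-dimensional volumes in $\mathcal W$ by some $\kappa>0$. Let $v_i>0$ be the corresponding factor for $\mathcal X_i$. Let $y_i$ be the projection of $\Phi x_i$ onto $(\Phi\mathcal W)^\perp\cong\mathbb R^{M-2k+2}$. By (2),

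$$\sigma(\Phi\mathcal X_i,\Phi\mathcal X_j)=\frac{\kappa\,c_{ij}\operatorname{vol}[y_i,y_j]}{v_iv_j}.$$

With $y_i'=\sqrt{\kappa/\lambda}\;y_i/v_i$, exactness gives

$$1-G_{ij}^2=|y_i'|^2|y_j'|^2-\langle y_i',y_j'\rangle^2.$$

The right side is a polynomial map in $L(M-2k+2)$ variables. For a suitable $G$, this forces $L(M-2k+2)\ge\binom L2$. ∎

### D. Proof of Theorem 3

Consider the $\binom L2$ polynomials $c_ic_j\det(A_j-A_i)$ in scalars $c_i$ and $k\times k$ matrices $A_i$. They involve $L(k^2+1)<\binom L2$ variables, so they satisfy a nonzero polynomial relation $P$.

A matrix $Z_i\in\mathbb R^{2k\times k}$ with invertible upper half $F_i$ can be written as $Z_i=\binom{I}{A_i}F_i$. For such matrices, $\det[Z_i,Z_j]=\det F_i\det F_j\det(A_j-A_i)$. By continuity,

$$P\big((\det[Z_i,Z_j])_{i<j}\big)=0\qquad\text{for all }Z_1,\dots,Z_L\in\mathbb R^{2k\times k}.\tag{7}$$

Suppose that subspaces $\mathcal Y_i$ satisfy the inequalities of the theorem for a positive array $w$. Let $U_i$ be orthonormal bases of them, and let $\Phi$ be a $2k\times N$ standard Gaussian matrix. By rotation invariance, as in [1, Lemma 6], each ratio

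$$\frac{|\det(\Phi[U_i,U_j])|}{\sigma(\mathcal Y_i,\mathcal Y_j)}$$

is distributed as the absolute determinant of a $2k\times2k$ standard Gaussian matrix. By a union bound, there is a $B$ depending only on $k$ and $L$ such that, for some $\Phi$, all these ratios lie in $[1/B,B]$.

Apply (7) to $Z_i=\lambda^{-1/(2k)}\Phi U_i$. It gives a zero $z$ of $P$ with

$$(Be^\varepsilon)^{-1}\le|z_{ij}|/w_{ij}\le Be^\varepsilon\qquad(i<j).\tag{8}$$

We finish with the dominant-monomial argument used for logarithmic limit sets [21]. Take $w_{ij}=t^{\omega_{ij}}$, where the real numbers $\omega_{ij}$ are linearly independent over $\mathbb Q$. On the region (8), each monomial of $P$ is comparable in modulus to a power of $t$, and different monomials give different powers. For large $t$, one monomial exceeds the sum of the moduli of all the others throughout the region. Then $P$ has no zero there, so this $w$ proves the theorem. ∎

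### E. Proof of Corollary 2

For $\mu=1/2$, condition (4) holds with $k$ replaced by some $k'=\sqrt{L/2}+O(L^{1/4}\log L)$. Theorem 1, applied to $w_{ij}=2^{-k'}\sigma(\mathcal X_i,\mathcal X_j)$, gives an exact embedding into $\mathrm{Gr}(k',2k')$. This proves the upper bound in both cases.

For $\varepsilon=0$, Theorem 2(a) gives $M^2\ge4k'(M-k')\ge2L-2$.

In the second case, let $k_0$ be the largest integer with $2k_0^2+4\le L$. Take the array of Theorem 3 for $k_0$ and $\varepsilon$, and scale it into $(0,2^{-k}]$. By Theorem 1, it is realized by pairwise disjoint $k$-dimensional subspaces.

Suppose this family had an embedding with error $\varepsilon$ and $k'\le k_0$. Adding mutually orthogonal new directions to the images would raise their dimension to $k_0$ without changing $\sigma$, contradicting Theorem 3. Hence $2k'^2+4>L$. The images are disjoint, so $M\ge2k'>\sqrt{2L-8}$. ∎

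## V. Conclusion

For families of up to $(2-o(1))k^2$ subspaces, an embedding adapted to the family preserves all products of principal sines exactly, up to a common scale, in dimension $2k$. The dimension is optimal, and so are the leading constants in the number of subspaces and in the logarithm of the scale. The embedding can be taken linear for independent families, but not for all families.

Two questions remain open here when the image subspaces must keep dimension $k$. For $L\ge2k^2+2$, exact embedding can require $M\ge k+(L-1)/(2k)$, and we have no matching upper bound. For a fixed error $\varepsilon>0$, we have not determined how far beyond $2k^2$ subspaces an embedding into $\mathrm{Gr}(k,2k)$ remains always possible.

## Appendix A. Proof of Lemma 3

We use induction on $n$. A nonzero integer constant has modulus at least $1$, so the set is empty for $n=0$. For $n\ge1$, we may assume that $P$ depends on $x_n$. Its leading coefficient $P_0$ with respect to $x_n$ is a nonzero integer polynomial in the other variables.

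The induction hypothesis bounds the measure of the set where $|P_0|\le\sqrt t$. Outside that set, fix the other variables and factor $P$ over $\mathbb C$. If $|P|\le t$, then $x_n$ lies within $t^{1/(2d)}$ of one of at most $d$ roots. These values of $x_n$ have measure at most $2d\,t^{1/(2d)}$. Adding the two contributions proves the lemma. ∎

## Appendix B. Proof of Lemma 2

Number the elements of $V$ from $1$ to $|V|\le2q^2k^3$. Element $i$ has class $\zeta_i$, slot $(\alpha_i,\beta_i,\tau_i)$ and address $(a_i,b_i)$.

**The matrices.** For vectors $x_{ic}\in\mathbb R^p$, with $i\in V$ and $c\in[m]$, put

$$D_i=Q(x_{i1})\oplus\dots\oplus Q(x_{im}).$$

A *table* for $i$ is an $mq\times mq$ matrix $T_i$ that vanishes on block rows $a_i,b_i$ and on block columns $a_i,b_i$. For a small $\eta>0$, set

$$A_i=\begin{pmatrix}D_i+\eta^2T_i&e_{\beta_i}\\ e_{\alpha_i}^T&\zeta_i+\eta^3i\end{pmatrix}.\tag{9}$$

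We will choose the $x_{ic}$ first, then the tables as linear functions of $z$, and finally $\eta$.

For a pair $i\neq j$, write $R=(D_i-D_j)^{-1}$, $u=e_{\alpha_i}-e_{\alpha_j}$ and $v=e_{\beta_i}-e_{\beta_j}$. By (6), $R$ is block diagonal with blocks

$$\frac{Q(x_{ic}-x_{jc})^T}{|x_{ic}-x_{jc}|^2}.\tag{10}$$

Define

$$f_{ij}=\zeta_i-\zeta_j-u^TRv,\qquad \ell_{ij}=u^TR(T_i-T_j)Rv.$$

The zero blocks of $T_i$ give $e_{\alpha_i}^TRT_i=0$ and $T_iRe_{\beta_i}=0$, and likewise for $j$. Hence

$$\ell_{ij}=(RT_iR)_{\alpha_j\beta_j}-(RT_jR)_{\alpha_i\beta_i}.\tag{11}$$

This involves only block $(a_j,b_j)$ of $T_i$ and block $(a_i,b_i)$ of $T_j$.

Regard $f_{ij}$ as a rational function of the $x$'s. If $\zeta_i\ne\zeta_j$, it is not identically zero, because $R\to0$ when all the $x$'s are scaled to infinity. Every pair is therefore of one of three types.

1. The pair is in $E$. Then $f_{ij}\equiv0$, because the classes agree and $u,v$ are supported on different blocks.
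2. The pair is not in $E$, and $f_{ij}\not\equiv0$.
3. The pair is not in $E$, and $f_{ij}\equiv0$. Then the classes agree, so the addresses are not disjoint. Both blocks appearing in (11) vanish, and $\ell_{ij}=0$.

**The linear systems.** We want tables with $\ell_{ij}=z_{ij}$ for all $ij\in E$. Fix a class and two disjoint addresses $(a,b)$ and $(a',b')$. Let $J$ and $J'$ be the sets of elements of this class with these two addresses. Each has $2q^2$ members.

The pairs between $J$ and $J'$ give $4q^4$ equations. The unknowns are block $(a',b')$ of each $T_i$, $i\in J$, and block $(a,b)$ of each $T_j$, $j\in J'$. These are $4q^4$ scalars, and they occur in no other equation. The whole system thus splits into square systems of order $4q^4$. Table entries that occur in no system are set to zero.

We claim that the determinant of each square system is a nonzero rational function of the $x$'s. It suffices to find one point where the system is nonsingular. Since $\ell_{ji}=-\ell_{ij}$, the order within a pair does not matter here. For $i\in J$ and $j\in J'$, take

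$$x_{ic}=e_1,\quad x_{jc}=0\quad(c\ne a'),\qquad x_{ia'}=\tau_ie_1,\quad x_{ja'}=-\tau_je_1.$$

By (6), equation (11) becomes

$$\ell_{ij}=\frac{(T_i)_{\alpha_j\beta_j}}{\tau_i+\tau_j}-(T_j)_{\alpha_i\beta_i}.$$

Fix a position $(\alpha,\beta)$ in block $(a,b)$ and a position $(\alpha',\beta')$ in block $(a',b')$. Let $y_\tau$ be the $(\alpha',\beta')$ entry in the table of the slot $(\alpha,\beta,\tau)$. Let $y'_{\tau'}$ be the $(\alpha,\beta)$ entry in the table of the slot $(\alpha',\beta',\tau')$. The homogeneous equations read

$$y_\tau=(\tau+\tau')\,y'_{\tau'}\qquad(\tau,\tau'\in\{1,2\}).$$

They imply $2y_1'=3y_2'$ and $3y_1'=4y_2'$, so all four unknowns vanish. Every unknown belongs to such a quadruple, and the claim follows.

**Choice of the $x_{ic}$.** Draw the $x_{ic}$ independently and uniformly from the unit ball of $\mathbb R^p$. Consider the following functions:

- the squared distances $|x_{ic}-x_{jc}|^2$ for $i\ne j$;
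- the functions $f_{ij}$ for pairs of type 2;
- the determinants of the square systems.

There are at most $k^C$ of them. By (10), each is a nonzero integer polynomial, of degree at most $C$ in at most $C$ variables, divided by a product of at most $C$ squared distances. Each squared distance is at most $4$, and the variables in any one of these polynomials have a joint density bounded by $C$. By Lemma 3 and a union bound, with probability at least $3/4$ all the listed functions have modulus at least $k^{-C}$, for a larger $C$.

By (5) and independence, $\mathbb E\prod_c|x_{ic}-x_{jc}|^{-1}\le(2\mu_1)^{-m}$. Markov's inequality and a union bound show that, with probability at least $3/4$, all pairs satisfy

$$|\det(D_i-D_j)|=\prod_{c=1}^m|x_{ic}-x_{jc}|^q\ge(4|V|^2)^{-q}(2\mu_1)^{mq}.\tag{12}$$

Fix an outcome for which both events hold.

Now $\|R\|\le k^C$ for every pair. Each square system has bounded order, entries of modulus at most $k^C$, and determinant of modulus at least $k^{-C}$. Cramer's rule gives tables $T_i(z)$, linear in $z$, with $\ell_{ij}=z_{ij}$ on $E$ and $\|T_i(z)\|\le k^C$ on $[-1,1]^E$. Choose $K=k^C\ge32qk$ so that

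$$|V|,\ \|R\|,\ \|T_i(z)\|\le K,\qquad |f_{ij}|\ge1/K\ \text{ for pairs of type 2}.$$

Put $\eta=K^{-6}$. This completes the definition of the maps $A_i(z)$ in (9).

**Verification.** For $i<j$, let $X=\eta^2R(T_i-T_j)$, so that $\|X\|\le2\eta^2K^2\le1/(2qk)$. The Schur complement formula gives

$$\det(A_i-A_j)=\det(D_i-D_j)\,\det(I+X)\,g_{ij}(z),\tag{13}$$

where

$$g_{ij}=\zeta_i-\zeta_j+\eta^3(i-j)-u^T(I+X)^{-1}Rv.$$

Since $X$ has order $mq\le qk$, we have $\det(I+X)\ge1/2$. The identity $(I+X)^{-1}=I-X+X^2(I+X)^{-1}$ and the bound $|u||v|\le2$ give

$$g_{ij}=f_{ij}+\eta^2\ell_{ij}+\eta^3(i-j)+\rho_{ij},\qquad|\rho_{ij}|\le16\eta^4K^5\le\eta^3/2.$$

We check the three types.

1. Here $|g_{ij}-\eta^2z_{ij}|\le2K\eta^3\le\eta^2/2$. Thus $g_{ij}\ge\eta^2/2$ on the face $z_{ij}=1$, and $g_{ij}\le-\eta^2/2$ on the face $z_{ij}=-1$.
2. Here $|\ell_{ij}|\le4K^3$, so $|g_{ij}|\ge1/K-4K^3\eta^2-2K\eta^3\ge1/(2K)$ everywhere.
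3. Here $f_{ij}=\ell_{ij}=0$, so $|g_{ij}|\ge\eta^3/2$ everywhere.

It remains to bound $\nu(A_i)$, the volume of $\binom I{A_i}$. Since $\|D_i\|\le1$ and $\eta^2\|T_i\|\le1/k$, the first $mq$ columns have squared norm at most $2(1+1/k)^2$, except that column $\alpha_i$ has an additional $1$. The last column has squared norm at most $2+(k+1)^2$. Hadamard's inequality and $m\le k$ give

$$\nu(A_i)^2\le k^C2^{mq}.\tag{14}$$

By (12), (13) and (14), $s(A_i(z),A_j(z))$ equals $g_{ij}(z)$ times a factor whose sign does not depend on $z$ and whose modulus is at least $k^{-C}\mu_1^{mq}$. The three estimates for $g_{ij}$ now give both conditions of Definition 2, with range $k^{-C}\mu_1^{mq}$ for a larger $C$. ∎
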